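\documentclass[aps,raggedbottom,amssymb,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\hh}{\tilde h}

\begin{document}

\title{Second law of thermodynamics in the Glosten-Milgrom model at unknown temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Glosten-Milgrom model with a binary asset, the expected gain of informed traders is at most the market temperature times the entropy of the asset value.
We ask what becomes of this $2^{nd}$ law when the market maker does not know the temperature.
The fraction of informed traders is drawn from an arbitrary prior on $(0,1)$, independently of the asset value.
Up to additive constants, we show that Shannon entropy times the mean temperature is then a \emph{lower} bound on the total expected gain, while the upper bound involves the larger function $2\theta(1-\theta)\log\frac{\theta}{1-\theta}/(2\theta-1)$, where $\theta$ is the probability of the high value.
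Both coefficients are optimal. For a fair coin they equal one bit and one nat.
We also solve the case of a fair coin and a uniform prior exactly: the market maker breaks even on average at every step, yet his total expected loss is $1/2$ at every temperature.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Touzo, Marsili and Zagier \cite{Touzo} discovered that the Glosten-Milgrom model of price formation \cite{GM} behaves like a Szil\'ard engine.
The fraction $\nu$ of informed traders defines a temperature $T$, and the total gain $G$ that these traders draw from knowing a binary asset value $Y$ satisfies $\E[G]\le TH(Y)$.
Carmier \cite{Carmier} localized this result in time. He proved $\E[G_n]\le TI(Y;X_{1:n})$ for the first $n$ orders $X_{1:n}$, using the fact that all steps of the game are copies of the first one.
In both theorems the market maker is told the value of $\nu$.

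For a physical engine, knowledge of the temperature plays no role in the bound.
The inequality $\E[W]\le TH(Y)$ on the extracted work holds whatever the operator believes about the bath, so it can be averaged over a random $T$.
A market is different, because the quotes depend on what the market maker believes about $\nu$.
If he is unsure of it, he must read both the temperature and the asset value from a single stream of orders.
Does the $2^{nd}$ law then hold with the mean temperature, and if not, what replaces it?
When the two asset values are equally likely, our answer reads as follows, to leading order at high temperature.
\begin{quote}\itshape
The secret is worth $T\log 2$ when the temperature is known.
When it is unknown, the secret is worth at least $\E[T]\log 2$ and at most $\E[T]$, and both extremes are approached.
\end{quote}
We prove such a two-sided law for every prior on $\nu\in(0,1)$ and every binary asset independent of $\nu$.

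Uncertainty about the population of traders is an old theme in market microstructure.
Easley and O'Hara \cite{EOH} let the market maker doubt that any private information exists, and Avery and Zemsky \cite{AZ} related uncertainty about the composition of the market to herding and mispricing.
In a limit order market, \c{C}etin and Lin \cite{CL} recently gave an example in which doubt about the presence of an insider raises his profit.
Carmier \cite{Carmier} suggests learning $\nu$ as an extension of his model, and remarks that it might spoil the market maker's zero profit in a variant without noise traders. We confirm this below.
To our knowledge, the form taken by the $2^{nd}$ law in this situation has not been investigated.

Section \ref{sec:result} sets up the model and states the results.
The two bounds are proven in Section \ref{sec:proof}.
Section \ref{sec:exact} deals with flat priors, for which the gain can be computed and the upper bound is approached.
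Section \ref{sec:discussion} contains concluding remarks.

\section{Notations and main result}
\label{sec:result}

The asset value $Y\in\{0,1\}$ has $\Pp(Y=1)=\theta\in(0,1)$.
The fraction $\nu$ is drawn once, independently of $Y$, from a probability distribution $\pi$ on $(0,1)$.
Given $(Y,\nu)$, traders arrive independently.
With probability $\nu$ trader $i$ is informed ($U_i=1$) and sends the order $X_i=Y$, where $1$ stands for a buy and $0$ for a sell.
Otherwise ($U_i=0$) his order is a fair coin toss.
The market maker knows $\theta$ and $\pi$, observes only the orders, and quotes the break-even prices
\begin{equation}
b_i=\E[Y|X_{1:i-1},X_i=0]\;,\qquad a_i=\E[Y|X_{1:i-1},X_i=1]\;.
\end{equation}
The payoff of informed traders at step $i$ and their cumulative gains are
\begin{equation}
\mu_i=U_i\big(b_i(1-Y)+(1-a_i)Y\big)\;,\qquad G_n=\sum_{i=1}^n\mu_i\;,\qquad G=\lim_{n\to\infty}G_n\;.
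\end{equation}
Expectations include the average over $\nu$ unless we condition on it.
The model of \cite{Touzo,Carmier} is the case where $\pi$ is a point mass.

The temperature introduced in \cite{Touzo} is now a random variable,
\begin{equation}
T=\left(\frac{1+\nu}{2}\log\frac{1+\nu}{1-\nu}\right)^{-1}=\frac{1}{(1+\nu)\,\mathrm{artanh}\,\nu}\;.
\end{equation}
From $\nu<\mathrm{artanh}\,\nu<\nu/(1-\nu^2)$ we get
\begin{equation}
\label{eq:Tnu}
T\le 1/\nu\le T+1\;.
\end{equation}
Next to the entropy $H(Y)=h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, we shall need the function
\begin{equation}
\hh(\theta)=\frac{2\theta(1-\theta)}{2\theta-1}\log\frac{\theta}{1-\theta}\;,\qquad \hh(1/2)=1\;.
\end{equation}
The two are best compared through the elementary integrals
\begin{equation}
\label{eq:means}
h(\theta)=\int_0^1\min\left(\frac{\theta}{\lambda},\frac{1-\theta}{1-\lambda}\right)d\lambda\;,\qquad
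\hh(\theta)=\int_0^1\frac{2\,d\lambda}{\ell(\lambda)}\;,\qquad
\text{where}\quad \ell(\lambda)=\frac{\lambda}{\theta}+\frac{1-\lambda}{1-\theta}\;.
\end{equation}
One passes from $h$ to $\hh$ by replacing the minimum of two numbers with their harmonic mean. In particular $h<\hh<2h$.

\begin{theorem}
\label{th:main}
For every $\theta\in(0,1)$ and every prior $\pi$ on $(0,1)$,
\begin{equation}
\label{eq:main}
\boxed{\;h(\theta)\,\big(\E[T]-3\big)\;\le\;\E[G]\;\le\;\hh(\theta)\,\big(\E[T]+1\big)\;}
\end{equation}
Both coefficients are optimal for every $\theta$.
As $\varepsilon\to0$, the ratio $\E[G]/\E[T]$ tends to $h(\theta)$ if $\pi$ is the point mass at $\varepsilon$, and to $\hh(\theta)$ if $\pi$ is uniform on $(\varepsilon,1)$. In both cases $\E[T]\to\infty$.
\end{theorem}

To leading order, the ceiling found in \cite{Touzo} is therefore the smallest gain compatible with a given mean temperature.

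\begin{corollary}
The expected gain $\E[G]$ is finite if and only if $\E[T]$ is.
Moreover, for every $\theta\in(0,1)$ there is a prior with $\E[T]<\infty$ such that $\E[G_n]>\E[T]\,I(Y;X_{1:n})$ for all large $n$.
\end{corollary}
\begin{proof}
The first claim is read from Eq.~(\ref{eq:main}).
For the second, let $\pi$ be uniform on $(\varepsilon,1)$, with $\varepsilon$ so small that $\E[G]>\E[T]h(\theta)$.
Then use $\E[G_n]\to\E[G]$ and $I(Y;X_{1:n})\le h(\theta)$.
\end{proof}

The function $\hh$ also gives the actual gain in a hot market, for a whole class of priors.

\begin{theorem}
\label{th:flat}
(i) Let $\theta=1/2$ and let $\pi$ be uniform on $(0,1)$. For every $\nu\in(0,1)$,
\begin{equation}
\E[G|\nu]=\frac{1}{\nu(1+\nu)}\;,
\end{equation}
and the market maker's expected profits given $\nu$, summed over all steps, equal $-1/2$.

(ii) Let $\theta\in(0,1)$ and let $\pi$ have a density on $(0,1)$ which lies between two positive constants and has a limit at $0$.
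Then $\E[G|\nu]/T\to\hh(\theta)$ as $\nu\to0$.
\end{theorem}

\section{Proof}
\label{sec:proof}

Theorem \ref{th:main} rests on three lemmas.

\begin{lemma}[L1]
For every prior, $\E[G]\le\hh(\theta)\,\E[1/\nu]$.
\end{lemma}

\begin{lemma}[L2]
For every prior, $\displaystyle \E[G]\ge h(\theta)\,\E\left[\frac{(1-\nu)^2}{\nu(1+\nu)}\right]$.
\end{lemma}

\begin{lemma}[L3]
If $\pi$ is uniform on $(\varepsilon,1)$, then $\liminf_{\varepsilon\to0}\E[G]/\log(1/\varepsilon)\ge\hh(\theta)$.
\end{lemma}

Indeed, Eq.~(\ref{eq:main}) follows from (L1), (L2), Eq.~(\ref{eq:Tnu}) and $(1-\nu)^2\ge(1-3\nu)(1+\nu)$.
For a point mass, the bound $\E[G]\le Th(\theta)$ of \cite{Touzo} matches our lower bound as $T\to\infty$.
For the uniform prior on $(\varepsilon,1)$ we have $\E[T]\sim\log(1/\varepsilon)$, so (L3) matches our upper bound.
We prove (L1) and (L2) here and (L3) in Subsection \ref{subsec:saturation}.

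\subsection{Bayesian inference}

Put $q=(1+\nu)/2$, $r=1-q$ and $\rho=r/q$.
Consider a given sequence of $n=k+l$ orders made of $k$ buys and $l$ sells. We call $(k,l)$ its state.
The probabilities of observing this sequence jointly with $Y=1$ and with $Y=0$ are
\begin{equation}
m_1(k,l)=\theta\,\E[q^kr^l]\;,\qquad m_0(k,l)=(1-\theta)\,\E[r^kq^l]\;.
\end{equation}
Let $m=m_0+m_1$. The price is $p=m_1/m$.
The next quotes, the spread and the probability of a buy are the following functions of the state:
\begin{equation}
a=p(k+1,l)\;,\qquad b=p(k,l+1)\;,\qquad s=a-b\;,\qquad z=\frac{m(k+1,l)}{m(k,l)}\;.
\end{equation}
Since $m_y(k,l)=m_y(k+1,l)+m_y(k,l+1)$, we have $p=za+(1-z)b$.
Since $q>r$, we have $m_1(k+1,l)>m_1(k,l+1)$ and $m_0(k+1,l)<m_0(k,l+1)$, whence $b<p<a$.
Unlike in \cite{Carmier}, the price no longer determines the quotes, so the problem does not reduce to its first step.
From now on, omitted arguments are $(k,l)$, we write $n=k+l$, and $\sum_{k,l}$ runs over all states.

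The proportionality between payoff and spread found in \cite{Carmier} takes the following form.

\begin{proposition}[P1]
Let $\eta=z(1-a)+(1-z)b$. Then $\eta\le\min(z,1-z)$, and the expected payoff of the next step given the state is $\eta s$. Consequently
\begin{equation}
\label{eq:gain}
\E[G]=\sum_{k,l}\binom nk\,m\eta s\;,\qquad m\eta=m_1(k,l+1)+m_0(k+1,l)\;.
\end{equation}
\end{proposition}
\begin{proof}
By definition $\eta$ is the conditional probability that the next order differs from $Y$, which is the posterior mean of $r$.
Given $(Y,\nu)$, a buy and a sell both have probability at least $r$, so $\eta\le\min(z,1-z)$.
Using $\nu=q-r$, the expected payoff is
\begin{align*}
\frac{\theta\,\E[\nu q^kr^l]}{m}(1-a)+\frac{(1-\theta)\,\E[\nu r^kq^l]}{m}\,b
&=\big(za-(1-z)b\big)(1-a)+\big((1-z)(1-b)-z(1-a)\big)b\\
&=\eta\,(a-b)\;.
\end{align*}
Finally, the state $(k,l)$ is visited with probability $\binom nk m$.
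\end{proof}

\subsection{Entropic inequality}

The part played by Shannon entropy in \cite{Carmier} is taken here by the concave function $\kappa\ge0$ defined on $[0,1]$ by
\begin{equation}
\label{eq:kappa}
\kappa''=-1/\ell\;,\qquad\kappa(0)=\kappa(1)=0\;.
\end{equation}
By Eq.~(\ref{eq:means}), $\kappa'(0)-\kappa'(1)=\hh(\theta)/2$.
The expected decrease of $\kappa$ during one step is
\begin{equation}
\Delta=\kappa(p)-z\kappa(a)-(1-z)\kappa(b)\;.
\end{equation}
It controls the payoff through an inequality in which the temperature does not appear.

\begin{proposition}[P2]
In every state, $(\eta s)^2\le2\,\ell(p)\,\Delta$.
\end{proposition}
\begin{proof}
Taylor's formula at $p$ with integral remainder gives
\[
\Delta=\int_b^a\frac{\min\big((1-z)(y-b),\,z(a-y)\big)}{\ell(y)}\,dy\;.
\]
The graph of the numerator is a triangle with base $[b,a]$ and apex above $p$.
Its area is $z(1-z)s^2/2$ and its barycenter lies above $\bar y=(a+b+p)/3$.
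As $1/\ell$ is convex, Jensen's inequality yields
\[
\Delta\ge\frac{z(1-z)s^2}{2\,\ell(\bar y)}\;.
\]
It remains to check that $\eta^2\ell(\bar y)\le z(1-z)\ell(p)$. The function $\ell$ is affine and positive, with
\[
\ell(\bar y)=\frac{1+z}{3}\,\ell(a)+\frac{2-z}{3}\,\ell(b)\;,\qquad \ell(p)=z\,\ell(a)+(1-z)\,\ell(b)\;,
\]
so it suffices to compare the coefficients of $\ell(a)$ and of $\ell(b)$.
If $z\le1/2$, use $\eta\le z$ together with $1+z\le3(1-z)$ and $z(2-z)\le3(1-z)^2$.
If $z\ge1/2$, the same comparison applies with $z$ replaced by $1-z$ and the two coefficients exchanged.
\end{proof}

\subsection{Upper bound}

Glosten and Milgrom \cite{GM} already bounded a sum of squared spreads by a martingale argument.
Summing (P2) in that manner would only give $\E[G_n]=O(\sqrt n)$.
To obtain a sharp bound which is uniform in time, we give each state a suitable weight.

Let $B_n(k)=2^{-n}\binom nk$ and $F_n(k)=\sum_{j\le k}B_n(j)$ be the fair binomial law and its distribution function. Define
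\begin{equation}
\label{eq:weights}
v(k,l)=F_{n+1}(k)=\frac{F_n(k-1)+F_n(k)}{2}\;,\qquad D(u)=\theta u+(1-\theta)(1-u)\;,\qquad\omega(k,l)=2^nD\big(v(k,l)\big)\;.
\end{equation}
We shall see in Section \ref{sec:exact} that $v$ is the price under a uniform prior with $\theta=1/2$.
Note that $v(l,k)=1-v(k,l)$. Also $D(u)=\theta(1-\theta)\,\ell(1-u)$, so that
\begin{equation}
\label{eq:intD}
\int_0^1\frac{du}{D(u)}=\frac{\hh(\theta)}{2\theta(1-\theta)}\;.
\end{equation}

\begin{proposition}[P3]
$\displaystyle\sum_{k,l}\omega\,m\,\Delta\le\frac{\theta(1-\theta)\,\hh(\theta)}{4}\,\E[1/\nu]$.
\end{proposition}
\begin{proof}
For $k,l\ge1$ we have $v(k-1,l)=F_n(k-1)$ and $v(k,l-1)=F_n(k)$.
Since $D$ is affine, $\omega$ obeys Pascal's rule $\omega(k,l)=\omega(k-1,l)+\omega(k,l-1)$.
On the boundary, $v(0,n)=2^{-n-1}=1-v(n,0)$. Hence $\omega(0,0)=1/2$ and, for $n\ge1$,
\[
\omega(n,0)-\omega(n-1,0)=\theta\,2^{n-1}\;,\qquad\omega(0,n)-\omega(0,n-1)=(1-\theta)\,2^{n-1}\;.
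\]
Put $K=m\kappa(p)\ge0$, so that $m\Delta=K(k,l)-K(k+1,l)-K(k,l+1)$, and sum by parts over $k+l\le N$.
The interior terms cancel, and the terms at level $N+1$ carry a minus sign. Therefore
\[
\sum_{k+l\le N}\omega\,m\,\Delta\le\sum_{n\ge0}2^{n-1}\big(\theta K(n,0)+(1-\theta)K(0,n)\big)\;.
\]
By concavity, $\kappa(p)\le-\kappa'(1)(1-p)$ and $\kappa(p)\le\kappa'(0)p$. These give
\[
K(n,0)\le-\kappa'(1)(1-\theta)\,\E[r^n]\;,\qquad K(0,n)\le\kappa'(0)\,\theta\,\E[r^n]\;.
\]
We conclude with $\sum_{n\ge0}2^{n-1}r^n=1/(2\nu)$ and $\kappa'(0)-\kappa'(1)=\hh(\theta)/2$.
\end{proof}

The reciprocal weights are handled by an inequality for a single biased coin.

\begin{proposition}[P4]
Fix $\nu\in(0,1)$ and let $g\ge0$ be continuous and convex on $[0,1]$. Then
\begin{equation}
\sum_{k,l}\binom nk q^kr^l\,B_n(k)\,g\big(v(k,l)\big)\le\frac4\nu\int_0^1u\,g(u)\,du\;.
\end{equation}
\end{proposition}
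\begin{proof}
For each $n$, cut $[0,1]$ into the intervals $I_{n,k}=[F_n(k-1),F_n(k)]$, $0\le k\le n$.
The interval $I_{n,k}$ has length $B_n(k)$ and midpoint $v=v(k,n-k)=F_{n+1}(k)$.
Its left half lies in $I_{n+1,k}$ and its right half lies in $I_{n+1,k+1}$.

Let $f_n$ be the probability density on $[0,1]$ equal to $2^nq^kr^{n-k}$ on $I_{n,k}$.
Then $f_0=1$. Moreover $f_{n+1}=(1-\nu)f_n$ on the left half of each $I_{n,k}$, and $f_{n+1}=(1+\nu)f_n$ on the right half.
Let $\gamma$ be a primitive of $g$.
Convexity of $g$ gives $\gamma(v+t)-\gamma(v-t)\ge2t\,g(v)$, so
\begin{align*}
\int_0^1\gamma\,(f_{n+1}-f_n)&=\nu\sum_{k=0}^n2^nq^kr^{n-k}\int_0^{B_n(k)/2}\big(\gamma(v+t)-\gamma(v-t)\big)\,dt\\
&\ge\frac\nu4\sum_{k=0}^n\binom nkq^kr^{n-k}B_n(k)\,g(v)\;.
\end{align*}
The left-hand side telescopes in $n$.
As $\gamma$ is nondecreasing, its partial sums are at most $\gamma(1)-\int_0^1\gamma=\int_0^1ug(u)\,du$.
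\end{proof}

\begin{proof}[Proof of (L1)]
We may assume $\E[1/\nu]<\infty$. Observe that $m\,\ell(p)=\E[q^kr^l+r^kq^l]$.
Apply (P4) to the first term with $g(u)=1/D(u)$.
Apply it to the second term with $g(u)=1/D(1-u)$, after exchanging $k$ and $l$.
Averaging over $\nu$ and using Eq.~(\ref{eq:intD}), we find
\begin{equation}
\label{eq:dual}
\sum_{k,l}\binom nk^2\frac{m\,\ell(p)}{\omega}\le4\,\E[1/\nu]\int_0^1\frac{u+(1-u)}{D(u)}\,du=\frac{2\,\hh(\theta)}{\theta(1-\theta)}\,\E[1/\nu]\;.
\end{equation}
By (P1), (P2) and the Cauchy-Schwarz inequality,
\[
\E[G]\le\sum_{k,l}\binom nk m\sqrt{2\,\ell(p)\Delta}
\le\left(\sum_{k,l}\omega\,m\,\Delta\right)^{1/2}\left(2\sum_{k,l}\binom nk^2\frac{m\,\ell(p)}{\omega}\right)^{1/2}.
\]
By (P3) and Eq.~(\ref{eq:dual}), the right-hand side is at most $\hh(\theta)\,\E[1/\nu]$.
\end{proof}

\subsection{Lower bound}

Here we count how many times each price level falls inside the spread.
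The key fact is that a given order imbalance becomes less convincing as time passes.
It is a discrete relative of the decay of posterior volatility proven by Ekstr\"om and Vaicenavicius \cite{EV} for the sign of a Brownian drift.

\begin{proposition}[P5]
We have $p(k,l)>\theta$ if and only if $k>l$. If $k\ge l$, then
\begin{equation}
\label{eq:mono}
p(k+1,l+1)\le p(k,l)\qquad\text{and}\qquad m\eta\ge\frac{\theta}{\max(b,\theta)}\,\E[\rho\,q^kr^{l+1}]\;.
\end{equation}
\end{proposition}
\begin{proof}
Write $\langle\phi\rangle_{k,l}=\E[\phi\,q^kr^l]/\E[q^kr^l]$ for a function $\phi$ of $\nu$. Then
\begin{equation}
\label{eq:odds}
\frac{\theta}{p(k,l)}=\theta+(1-\theta)\langle\rho^{k-l}\rangle_{k,l}\;,
\end{equation}
which gives the first claim because $\rho<1$.

Recall Chebyshev's inequality: two nonincreasing functions of the same variable have nonnegative covariance.
For $k\ge l$, both $qr=(1-\nu^2)/4$ and $\rho^{k-l}$ are nonincreasing in $\nu$. Hence
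\[
\langle\rho^{k-l}\rangle_{k+1,l+1}=\frac{\langle qr\,\rho^{k-l}\rangle_{k,l}}{\langle qr\rangle_{k,l}}\ge\langle\rho^{k-l}\rangle_{k,l}\;,
\]
which is the first inequality in Eq.~(\ref{eq:mono}).

For the second, abbreviate $\langle\cdot\rangle=\langle\cdot\rangle_{k,l+1}$. By Eq.~(\ref{eq:gain}),
\[
m\eta=\E[q^kr^{l+1}]\,\big(\theta+(1-\theta)\langle\rho^{k-l}\rangle\big)\;.
\]
If $k=l$, the last factor is $1\ge\langle\rho\rangle$.
If $k>l$, Chebyshev's inequality shows that it is at least
$\langle\rho\rangle\big(\theta+(1-\theta)\langle\rho^{k-l-1}\rangle\big)$, which equals $\langle\rho\rangle\,\theta/b$ by Eq.~(\ref{eq:odds}).
\end{proof}

Given $Y=1$ and $\nu$, the expected number of steps at which the spread contains the level $\lambda$ is
\begin{equation}
N_\lambda(\nu)=\sum_{k,l:\;b<\lambda\le a}\binom nkq^kr^l\;.
\end{equation}

\begin{proposition}[P6]
For $\pi$-almost every $\nu$ and every $\lambda\in(\theta,1)$, $N_\lambda(\nu)\ge2/\nu$.
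\end{proposition}
\begin{proof}
The limiting frequency of buys determines $Y$, so the price converges almost surely to $Y$ by L\'evy's martingale convergence theorem.
Thus, for $\pi$-almost every $\nu$, the price tends to $1$ almost surely given $Y=1$ and $\nu$.
We work under this conditional law, for which the orders are independent and the imbalance $k-l$ is a simple random walk with upward probability $q$.

Call a state low if $p<\lambda$ and high otherwise.
Let $C_\uparrow$ count the moves from low to high and $C_\downarrow$ those from high to low.
The price starts low and ends high, so $C_\uparrow=C_\downarrow+1$.
The upward crossings are exactly the buys at low states with $b<\lambda\le a$.
The downward crossings are exactly the sells at high states with $b<\lambda\le a$. Hence
\[
N_\lambda(\nu)=\frac{\E[C_\uparrow]}{q}+\frac{\E[C_\downarrow]}{r}\;.
\]
Suppose that an upward crossing has just occurred from $(k,l)$.
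Then $p(k+1,l)>\theta$, so $k\ge l$.
With conditional probability $\rho$, the imbalance later returns to the value $k-l$, at some state $(k+j,l+j)$.
This state is low by (P5), so another upward crossing must follow.
The strong Markov property gives $\Pp(C_\uparrow>i)\ge\rho^i$ for all $i\ge0$.
Therefore $\E[C_\uparrow]\ge1/(1-\rho)=q/\nu$ and $\E[C_\downarrow]\ge q/\nu-1=r/\nu$.
\end{proof}

\begin{proof}[Proof of (L2)]
Writing $s=\int_0^1\mathbf 1_{\{b<\lambda\le a\}}\,d\lambda$ in Eq.~(\ref{eq:gain}) gives
\[
\E[G]=\int_0^1R(\lambda)\,d\lambda\;,\qquad R(\lambda)=\sum_{k,l:\;b<\lambda\le a}\binom nk\,m\eta\;.
\]
Let $\lambda\in(\theta,1)$. Every state in the last sum has $k\ge l$ and $\max(b,\theta)<\lambda$. By (P5) and (P6),
\[
R(\lambda)\ge\frac\theta\lambda\,\E\big[\rho\,r\,N_\lambda(\nu)\big]\ge\frac\theta\lambda\,\E\left[\frac{(1-\nu)^2}{\nu(1+\nu)}\right].
\]
Exchanging $Y$ with $1-Y$ and buys with sells gives the same bound for $\lambda\in(0,\theta)$, with $(1-\theta)/(1-\lambda)$ in place of $\theta/\lambda$, except possibly at the countably many levels equal to a quote.
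Integrating with Eq.~(\ref{eq:means}) ends the proof.
\end{proof}

\section{Exact results}
\label{sec:exact}

We now prove Theorem \ref{th:flat} and Lemma (L3). Both rely on an explicit formula for the price.

\subsection{Price trajectories}

Let $\beta_{k,l}(y)=(n+1)\binom nky^k(1-y)^l$.
This is the density of the $(k+1)$-th smallest of $n+1$ independent uniform variables, so $\int_{1/2}^1\beta_{k,l}=F_{n+1}(k)=v(k,l)$.
If $\pi$ has a density $f$, a change of variables gives
\begin{equation}
\label{eq:beta}
\begin{aligned}
\frac{n+1}{2}\binom nk m_1&=\theta\int_{1/2}^1f(2y-1)\,\beta_{k,l}(y)\,dy\;,\\
\frac{n+1}{2}\binom nk m_0&=(1-\theta)\int_0^{1/2}f(1-2y)\,\beta_{k,l}(y)\,dy\;.
\end{aligned}
\end{equation}
For $f=1$ the right-hand sides are $\theta v$ and $(1-\theta)(1-v)$. The price under the uniform prior is therefore
\begin{equation}
\label{eq:flatprice}
p=L(v)\;,\qquad L(u)=\frac{\theta u}{D(u)}\;.
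\end{equation}
At known temperature, the price depends only on the imbalance $k-l$.
Here it is governed at large times by the standardized imbalance: $v\to\Phi(x)$ when $n\to\infty$ and $(k-l)/\sqrt n\to x$.
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

\subsection{Payoff statistics}

\begin{proof}[Proof of Theorem \ref{th:flat}(i)]
By symmetry we may condition on $Y=1$ as well as on $\nu$.
Let $k_n$ be the number of buys among the first $n$ orders.
For $\theta=1/2$, Eq.~(\ref{eq:flatprice}) reads $p=v$, so $a_{n+1}=F_{n+2}(k_n+1)$ and $b_{n+1}=F_{n+2}(k_n)$.

Let $J_n$ count the heads in the first $n$ tosses of an independent fair coin, and let $J$ count the heads in two extra tosses.
With $Z_n=J_n-k_n$,
\begin{equation}
\label{eq:walk}
\E[1-F_{n+2}(k_n+1)]=\Pp(Z_n\ge2-J)\;,\qquad\E[a_{n+1}-b_{n+1}]=\Pp(Z_n=1-J)\;.
\end{equation}
The walk $Z_n$ starts at $0$ and has steps $+1$, $0$, $-1$ with probabilities $r/2$, $1/2$, $q/2$.
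It reaches a level $j$ with probability $\rho^{\max(j,0)}$.
At each visit it leaves that level forever with probability $(q/2)(1-\rho)=\nu/2$. Hence
\[
\sum_{n\ge0}\Pp(Z_n=j)=\frac2\nu\,\rho^{\max(j,0)}\;,\qquad\sum_{n\ge0}\Pp(Z_n\ge j)=\frac{2q}{\nu^2}\,\rho^j\quad\text{for }j\ge0\;.
\]
Averaging over $J$ and using $1+\rho=1/q$, we obtain the gain of informed traders,
\[
\nu\sum_{n\ge0}\E[1-a_{n+1}]=\frac{2q}{\nu}\,\frac{(1+\rho)^2}{4}=\frac{1}{2q\nu}=\frac{1}{\nu(1+\nu)}\;.
\]
A noise trader arrives with probability $2r$ and loses half the spread on average. The total loss of noise traders is thus
\[
r\sum_{n\ge0}\E[a_{n+1}-b_{n+1}]=\frac{2r}{\nu}\,\frac{\rho+3}{4}=\frac{(1-q)(1+2q)}{2q\nu}=\frac{1}{2q\nu}-\frac12\;.
\]
The market maker collects the second amount and pays the first.
\end{proof}

Averaged over $\nu$, the market maker's expected profit vanishes at every finite horizon.
There is no contradiction, because the two totals above both have infinite mean under $\pi$, and the sum over time cannot be exchanged with the average over $\nu$.

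The computation also applies to the variant without noise traders mentioned in \cite{Carmier}.
There, a single insider sends every order, using his information with probability $\nu$ and tossing a coin otherwise.
If $\theta=1/2$ and the market maker has a uniform prior, the insider's expected gains add up to exactly $1/2$, whichever $\nu\in(0,1)$ he picks.

\begin{proof}[Proof of Theorem \ref{th:flat}(ii)]
Since $f$ lies between two positive constants, Eq.~(\ref{eq:beta}) gives $p\le Cv$ and $1-p\le C(1-v)$ in every state, with $C$ depending only on $f$ and $\theta$.
If $n\to\infty$ and $(k-l)/\sqrt n\to x$, then $\beta_{k,l}$ concentrates at $1/2$.
The two integrals in Eq.~(\ref{eq:beta}) then tend to $f(0^+)\Phi(x)$ and $f(0^+)(1-\Phi(x))$.
Hence $p$, $a$ and $b$ all tend to $P(x)=L(\Phi(x))$.

Condition on $Y=1$ and $\nu$, and put $n=\lfloor t/\nu^2\rfloor$. Then
\[
\nu\,\E[G|Y=1,\nu]=\int_0^\infty\E[1-a_{n+1}|Y=1,\nu]\,dt\;.
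\]
By Eq.~(\ref{eq:walk}) and Hoeffding's inequality, the integrand is at most $C\,\Pp(Z_n\ge0)\le Ce^{-n\nu^2/8}\le Ce^{-(t-1)/8}$.
For fixed $t>0$ and $\nu\to0$, the standardized imbalance converges in law to a normal variable with mean $\sqrt t$ and variance $1$.
Dominated convergence gives
\[
\nu\,\E[G|Y=1,\nu]\to\int_0^\infty\!\!\int_{\mathbb R}\varphi(x-\sqrt t)\,\big(1-P(x)\big)\,dx\,dt=2\int_{\mathbb R}\psi(x)\big(1-P(x)\big)\,dx\;,
\]
where $\psi(x)=\varphi(x)+x\Phi(x)$.
In the same way, $\nu\,\E[G|Y=0,\nu]\to2\int\psi(-x)P(x)\,dx$.
Now $\psi(x)(1-\Phi(x))+\psi(-x)\Phi(x)=\varphi(x)$. Weighting the two limits by $\theta$ and $1-\theta$ therefore yields
\[
\nu\,\E[G|\nu]\to2\theta(1-\theta)\int_{\mathbb R}\frac{\varphi(x)}{D(\Phi(x))}\,dx=\hh(\theta)
\]
by Eq.~(\ref{eq:intD}). Finally $\nu T\to1$.
\end{proof}

\subsection{Saturation of the thermodynamic inequality}
\label{subsec:saturation}

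The uniform prior has infinite mean temperature, which is why it must be truncated to test Theorem \ref{th:main}.

\begin{proof}[Proof of (L3)]
Let $\varepsilon\to0$ and consider the times
\begin{equation}
\label{eq:range}
\log(1/\varepsilon)\le n\le\frac{1}{\varepsilon^2\log(1/\varepsilon)}\;,
\end{equation}
so that $n\to\infty$ and $\varepsilon\sqrt n\to0$.
All error terms below are uniform in such $n$ and in $k$.

Binomial probabilities with parameter in $[1/4,3/4]$ are $O(n^{-1/2})$, so $\beta_{k,l}=O(\sqrt n)$ on this interval.
Replacing $f=1$ by $f=\mathbf 1_{(\varepsilon,1)}/(1-\varepsilon)$ thus changes the right-hand sides of Eq.~(\ref{eq:beta}) by $O(\varepsilon\sqrt n)=o(1)$.
We use this at level $n+1$, writing $v_k=v(k,n+1-k)$ and $p_k=p(k,n+1-k)$:
\begin{align*}
\frac{n+2}{2}\binom{n+1}{k}m_1(k,n+1-k)&=\theta v_k+o(1)\;,\\
\frac{n+2}{2}\binom{n+1}{k}m_0(k,n+1-k)&=(1-\theta)(1-v_k)+o(1)\;.
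\end{align*}
As $D$ is bounded away from $0$, it follows that $p_k=L(v_k)+o(1)$.
The spread in state $(k,n-k)$ is $p_{k+1}-p_k>0$. It is $o(1)$ because $v_{k+1}-v_k=O(n^{-1/2})$.

Now restrict to $|k-n/2|\le n^{2/3}$.
There, $\binom nk/\binom{n+1}{k}$ and $\binom nk/\binom{n+1}{k+1}$ are both $1/2+o(1)$.
By Eq.~(\ref{eq:gain}) and the identity $\ell(L(u))=1/D(u)$,
\[
n\binom nk\,m\eta=D(v_k)+o(1)=\frac{1}{\ell(p_k)}+o(1)\;.
\]
The other states contribute nonnegative terms to the payoff, and the spreads add up to at most $1$. So (P1) gives
\[
n\,\E[\mu_{n+1}]\ge\sum_{|k-n/2|\le n^{2/3}}\frac{p_{k+1}-p_k}{\ell(p_k)}-o(1)\;.
\]
This is a Riemann sum whose mesh tends to $0$ and whose endpoints tend to $0$ and $1$.
By Eq.~(\ref{eq:means}) it converges to $\hh(\theta)/2$.
The sum of $1/n$ over the range (\ref{eq:range}) is $(2+o(1))\log(1/\varepsilon)$, and the lemma follows.
\end{proof}

\section{Discussion}
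\label{sec:discussion}

We have shown that the mean temperature determines the total expected gain of informed traders up to a factor $\hh(\theta)/h(\theta)$ and additive constants, whatever the prior on $\nu$.
This factor equals $1/\log2\approx1.44$ at $\theta=1/2$, is always smaller than $2$, and tends to $2$ as $\theta\to0$ or $1$.
The proof is organized as
\begin{equation}
(P1,P2,P3,P4)\Rightarrow L1\;,\qquad(P1,P5,P6)\Rightarrow L2\;,\qquad(L1,L2,L3)\Rightarrow\text{Theorem \ref{th:main}}\;.
\end{equation}

The two extremes correspond to different pictures.
At known temperature, the gain is collected on the single timescale $\nu^{-2}$ observed in \cite{Carmier}.
Under the uniform prior on $(\varepsilon,1)$, the gain is spread evenly in $\log n$, to leading order, over all timescales up to $\varepsilon^{-2}$.
No prior makes ignorance of the temperature more expensive at high mean temperature.

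The upper bound does not really require $\nu$ to be independent of $Y$.
For a general joint law with $\E[1/\nu]<\infty$, take $m_1=\E[Yq^kr^l]$ and $m_0=\E[(1-Y)r^kq^l]$, and build $\ell$, $\kappa$ and $D$ from $\theta_*=\E[Y/\nu]/\E[1/\nu]$ instead of $\theta$.
The proofs of (P1), (P2) and (P4) are unchanged.
In (P3) and Eq.~(\ref{eq:dual}), the joint law enters only through $\E[Y/\nu]=\theta_*\E[1/\nu]$ and $\E[(1-Y)/\nu]=(1-\theta_*)\E[1/\nu]$.
Hence $\E[G]\le\hh(\theta_*)\,\E[1/\nu]$.

Two questions remain open.
Our upper bound applies to every $G_n\le G$, but it does not improve at short horizons as the bound of \cite{Carmier} does. We do not know the sharp finite-horizon law at unknown temperature.
The second question concerns the meaning of $\hh$. Direct substitution shows that $\hh=2(h-Q)$, where
\[
Q(\theta)=-\frac{\theta^2\log\theta-(1-\theta)^2\log(1-\theta)}{2\theta-1}
\]
is the subentropy introduced by Jozsa, Robb and Wootters \cite{JRW} in quantum information theory.
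An explanation of this identity might indicate what replaces $\hh$ when the asset takes more than two values.

\end{document}
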